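# What Commonly Knowing Whether Shares with Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Grossi, Kooi, Su and Verbrugge proposed several definitions of 'commonly knowing whether', three of which iterate 'knowing whether' infinitely often. They showed that the language of one of these is incomparable with the language of common knowledge. We determine what such languages have in common. Take any one of the three definitions, in a language without primitive 'knowing that', over all Kripke frames. We prove that a formula is expressible with common knowledge, or even in monadic second-order logic, exactly when its outermost 'commonly knowing whether' subformulas can be replaced by truth constants. With at least two agents, the same criterion characterizes the formulas expressible through all the other definitions together. For the definition that ranges over all sequences of agents, the overlap with common knowledge is also finitary over $\mathcal{KD}45$. The proofs rest on a finite tree property.

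## 1 Introduction

Common knowledge can be defined either as an infinite conjunction of iterated knowledge statements or as a fixed point [1]. When 'knowing that' gives way to 'knowing whether' [6], the notion splits. Fan, Grossi, Kooi, Su and Verbrugge [5] arrive at seven operators. Four of them, $Cw_1$, $Cw_{21}$, $Cw_{22}$ and $Cw_4$, abbreviate formulas of the language $\mathbf C$ of common knowledge. The other three, $Cw_{31}$, $Cw_{32}$ and $Cw_5$, are infinite conjunctions. A game argument in [5] shows that $Kw_iCw_5p$ is not expressible in $\mathbf C$ over arbitrary frames, and the languages $\mathbf{Cw}_5$ and $\mathbf C$ turn out to be incomparable. The expressivity of the remaining definitions is left open there.

Incomparable languages can still overlap considerably. So we ask: *which statements about commonly knowing whether are also statements about common knowledge?* On reflexive frames the languages are equally expressive. On arbitrary frames, once 'knowing that' is added, $Cw_5$ expresses some common knowledge properties of unbounded depth (Section 6). One might therefore expect suitable nestings of $Cw_5$ and $Kw_i$ to do so as well.

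They never do. Over all frames, the common part of $\mathbf{Cw}_5$ and $\mathbf C$ is exactly the plain language of knowing whether. This remains true when $\mathbf C$ is enlarged to the modal $\mu$-calculus or to monadic second-order logic (MSO). The overlap is likewise finitary for $Cw_{31}$ and $Cw_{32}$, so none of the three operators has a definition in the $\mu$-calculus. With at least two agents, any two of the three iterated languages also meet only in the plain language of knowing whether. For $Cw_5$, we carry the comparison with $\mathbf C$ and MSO over to the frames for belief.

The closest earlier result is the incomparability theorem of [5]. Our filters in Section 3 adapt the countermodels of [5, Props. 21 and 22], and the cancellation we exploit is the parity phenomenon of [5, Section 6]. Hart, Heifetz and Samet [7] used the independence of iterated 'knowing whether' statements about an atom. We need a related independence for arbitrary formulas, which may themselves contain $Cw$. Herzig and Perrotin [8] axiomatize the non-iterated operator $Cw_1$ over $\mathcal S5$. Cut-and-paste arguments showing that a particular level-by-level property of trees is not regular are well known [2, 4]. We use that idea to classify all formulas of a language.

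Section 2 fixes the definitions. Section 3 proves the main theorem from the finite tree property, which is established in Section 4. Section 5 treats $\mathcal{KD}45$. Section 6 shows what changes with 'knowing that' and on binary trees, and Section 7 concludes.

## 2 Definitions

Let $\mathsf G$ be a finite nonempty set of agents. Models are Kripke models with one relation $R_i$ for each agent. Validity and equivalence refer to all models unless stated otherwise. The operators $K_i$, $E$ and $C$ are as in [5]; in particular, $C$ quantifies over the reflexive-transitive closure of $\bigcup_iR_i$. Recall that
$$Kw_i\varphi=K_i\varphi\vee K_i\neg\varphi,\qquad Ew_1\varphi=E\varphi\vee E\neg\varphi,\qquad Ew_2\varphi=\textstyle\bigwedge_iKw_i\varphi .$$
It is convenient to use their negations
$$\nabla_i=\neg Kw_i,\qquad \nabla_\cup=\neg Ew_1,\qquad \nabla_\vee=\neg Ew_2 .$$
For a word $s=a_1\cdots a_n$ we write $\nabla_s=\nabla_{a_1}\cdots\nabla_{a_n}$.

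**Definition 1.** Let $\Sigma_5=\mathsf G$, $\Sigma_{31}=\{\cup\}$ and $\Sigma_{32}=\{\vee\}$. For $x\in\{31,32,5\}$ and an infinite set $L\subseteq\Sigma_x^+$, the formula $Cw^L\varphi$ is true iff $\nabla_s\varphi$ is false for every $s\in L$. We write $Cw_x$ for $Cw^L$ with $L=\Sigma_x^+$.

Knowing whether is insensitive to negating its argument, so these $Cw_x$ are the operators of [5]. General sets $L$ cover subgroups and arbitrary infinite levels in the spirit of [10]. They will be needed in Section 5.

**Definition 2.** The language $\mathbf{Cw}_x$ is built from variables and $\top,\bot$ by the Boolean connectives, $Cw_x$ and the *local* operators. These are the $Kw_i$ and, only when $x=31$, also $Ew_1$. The language $\mathbf{Cw}_x^+$ allows all $Cw^L$ with $L\subseteq\Sigma_x^+$ infinite.

A formula is *finitary* if it contains no $Cw^L$. Its *rank* is the nesting depth of the operators $Cw^L$. Its *local depth* is the nesting depth of local operators outside the scope of any $Cw^L$. A formula is *trivial* if it is valid or unsatisfiable.

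**Definition 3.** The finitary formula $\varphi^\flat$ results from $\varphi$ by replacing each outermost subformula $Cw^L\psi$ by $\top$ if $\psi$ is trivial, and by $\bot$ otherwise.

Every edge of a tree belongs to exactly one agent, and trees are evaluated at their roots. The one-point tree with no true variable is denoted by $o$. The letter $i$ *owns* agent $i$, and the letters $\cup,\vee$ own all agents. An *$a$-child* is an $i$-child for an agent $i$ owned by $a$. With $x$ fixed and $\Sigma=\Sigma_x$, each agent is owned by exactly one letter of $\Sigma$. The *address* of a node is the word of $\Sigma$ read along the path to it.

We use the following immediate facts throughout.

- The value of $\nabla_a\gamma$ depends only on the sets of values that $\gamma$ takes on the $i$-successors, for $i$ owned by $a$. It is unchanged if all these values are complemented.
- $\nabla_a\gamma$ is false if all $a$-successors agree on $\gamma$. It is true if two $i$-successors disagree on $\gamma$, for one $i$ owned by $a$.
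- $\nabla_s\psi$ is false at every tree of height less than $|s|$.
- The values of $\mathbf{Cw}_x^+$-formulas are unaffected by duplicating a subtree, or by giving a dead end loops or mutually isomorphic children. They are also unaffected if a world with no $i$-successor receives one of its other successors, or a copy of it, as its only $i$-successor.

**Definition 4.** Fix nontrivial formulas $\psi_1,\dots,\psi_m$. A *channel* is a formula $\nabla_s\psi_j$ with $s\in\Sigma^+$, regarded as the pair $(s,j)$. Its *length* is $|s|$ and its *index* is $j$. A sequence $(A_n)$ of finite trees is *loud* if every channel, with finitely many exceptions, is true at $A_n$ for all large $n$.

Along a loud sequence, every $Cw^L\psi_j$ is eventually false. Subsequences of loud sequences are loud.

**Proposition 1.** Suppose each $\psi_j$ is true at a finite tree $U_j^1$ and false at a finite tree $U_j^0$. Then there are finite trees $Z_n$ at which all channels of length at most $n$ are true.

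*Proof.* Let $Z_0=o$. For each agent, give $Z_{n+1}$ the children $Z_n$, $o$ and all the $U_j^1,U_j^0$. ∎

## 3 Expressivity

Let $\mathbf O_x$ be the language with the Boolean connectives, the $K_i$, $C$, and the two iterated operators $Cw_y$ with $y\ne x$, freely nested. It expresses all six definitions other than $Cw_x$. MSO formulas have one free variable, which stands for the point of evaluation.

**Theorem 1.** Let $x\in\{31,32,5\}$ and $\varphi\in\mathbf{Cw}_x^+$. The following are equivalent:

- (a) $\varphi\leftrightarrow\varphi^\flat$ is valid;
- (b) $\varphi$ is equivalent to a finitary formula;
- (c) $\varphi$ is equivalent to a $\mathbf C$-formula;
- (d) $\varphi$ is equivalent on finite trees to an MSO formula.

If $|\mathsf G|\ge2$, they are also equivalent to:

- (e) $\varphi$ is equivalent on finite trees to an $\mathbf O_x$-formula.

The proof uses the following result, proved independently in Section 4.

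**Theorem 2.** For each $x\in\{31,32,5\}$, every satisfiable $\mathbf{Cw}_x^+$-formula is true at a finite tree.

In this section, valuations are restricted to the finitely many variables of the formulas at hand. List the outermost subformulas of $\varphi$ of the form $Cw^L\psi$ with $\psi$ nontrivial as $Cw^{L_j}\psi_j$, for $j=1,\dots,m$. Channels refer to these $\psi_j$. By Theorem 2, Proposition 1 applies.

### 3.1 Cut and paste

An equivalence relation on finite trees is a *congruence* if replacing a subtree by an equivalent one always yields an equivalent tree.

**Lemma 1.** Suppose $\varphi$ is constant on the classes of a congruence $\approx$, and some loud sequence meets only finitely many classes. Then $\varphi\leftrightarrow\varphi^\flat$ is valid.

*Proof.* By passing to a subsequence, assume that the loud sequence lies in one class. By Theorem 2, it suffices to verify the equivalence at an arbitrary finite tree $T$. Let $d$ be the local depth of $\varphi$, and let $H$ exceed both $d$ and the height of $T$.

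Modify $T$ in three steps.

1. Whenever an inner node has no $i$-child, give it a copy of one of its children as an $i$-child.
2. Extend each leaf down to depth $H$ by a complete tree with one child per agent and no true variables at the new nodes.
3. Duplicate subtrees so that each non-root node has a sibling for the same agent.

Call the nodes at depth $H$ *holes*, and number them $1,\dots,q$. If all holes are filled with the same tree, the result agrees with $T$ on every $\mathbf{Cw}_x^+$-formula.

Choose $A_1,\dots,A_q$ successively from the loud sequence, subject to the following condition. Whenever $|t|\le H$ and $\{s:ts\in L_j\}$ is infinite, this set contains a word $s$ such that $\nabla_s\psi_j$ is true at $A_l$ and $|s|$ exceeds the heights of $A_1,\dots,A_{l-1}$. There are finitely many pairs $(t,j)$, so loudness permits this choice.

Let $A$ have $A_1$ in every hole, and let $B$ have $A_l$ in hole $l$. Then $A\approx B$.

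We claim that each $Cw^{L_j}\psi_j$ is false at each node $z$ of $B$ of depth at most $d$. Choose $t$ of length $H-\mathrm{depth}(z)$ with infinitely many extensions in $L_j$. Among the holes reached from $z$ along $t$, let $l$ be the largest, and take $s$ as in the choice of $A_l$. Then $\nabla_s\psi_j$ is true at hole $l$ and false at all the other holes reached along $t$.

Ascend from hole $l$ to $z$. At each step, the channel obtained so far is true at the current node and false at a sibling for the same agent. Hence $\nabla_{ts}\psi_j$ is true at $z$, which proves the claim.

So $\varphi$ and $\varphi^\flat$ have the same value at $B$. Moreover, $A$ and $B$ coincide down to depth $d$. Therefore
$$T\vDash\varphi\iff A\vDash\varphi\iff B\vDash\varphi\iff B\vDash\varphi^\flat\iff A\vDash\varphi^\flat\iff T\vDash\varphi^\flat.\qquad∎$$

### 3.2 Separating the three iterations

The next lemma provides filters that transmit one kind of iteration and block the other two.

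**Lemma 2.** Let $|\mathsf G|\ge2$. For each $x$ there are a number $f$ and an operation $F_x$ on finite trees with the following properties, for every finite tree $Z$ and every formula $\gamma$ false at $o$.

1. For $t\in\Sigma_x^f$, the value of $\nabla_t\gamma$ at $F_x[Z]$ is the value of $\gamma$ at $Z$.
2. For $y\neq x$ and $t\in\Sigma_y^f$, $\nabla_t\gamma$ is false at $F_x[Z]$.

*Proof.* Let $1,2$ be distinct agents. For $I\subseteq\mathsf G$, let $P_I$ have the children $Z$ and $o$ for each agent in $I$, and no others. Let $Q$ have just the $1$-child $Z$ and the $2$-child $o$. If $\gamma$ has value $z$ at $Z$, we obtain the following values.

| | $P_{\{1\}}$ | $P_{\{2\}}$ | $P_{\{1,2\}}$ | $Q$ |
|---|---|---|---|---|
| $\nabla_1\gamma$ | $z$ | $0$ | $z$ | $0$ |
| $\nabla_2\gamma$ | $0$ | $z$ | $z$ | $0$ |
| $\nabla_\cup\gamma$ | $z$ | $z$ | $z$ | $z$ |
| $\nabla_\vee\gamma$ | $z$ | $z$ | $z$ | $0$ |

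The rows for other agents are zero.

For $x=31$, take $F_{31}[Z]=Q$ and $f=1$.

For $x=5$, take $f=2$ and give the root, for every agent, all the children $P_{\{k\}}$ with $k\in\mathsf G$. These children agree on $\nabla_\cup\gamma$ and on $\nabla_\vee\gamma$. They disagree on $\nabla_k\gamma$ exactly when $z=1$.

For $x=32$, write $\langle U,U'\rangle$ for a root whose only children are the $1$-children $U,U'$. At such a root, $\nabla_1,\nabla_\cup,\nabla_\vee$ add values modulo 2, and the other $\nabla_k$ give $0$. Take $f=3$ and
$$F_{32}[Z]=\big\langle\langle P_{\{1\}},P_{\{2\}}\rangle,\langle P_{\{1,2\}},Q\rangle\big\rangle.$$
The last row of the table sums to $z$, and every other row sums to $0$. ∎

*Proof of Theorem 1.* Clearly (a) implies (b), (b) implies (c), and (c) implies both (d) and (e).

Assume (d), with an MSO formula of quantifier rank $k$. By the standard Ehrenfeucht–Fraïssé argument, agreement on all MSO formulas of rank at most $k$ is a congruence with finitely many classes (see [9, Ch. 7]). Apply Lemma 1 to $(Z_n)$.

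Assume (e), with $\theta\in\mathbf O_x$. Call two trees equivalent if they agree on all subformulas of $\theta$, and on all $\nabla_s\chi$ such that $Cw_y\chi$ is a subformula of $\theta$ and $s\in\Sigma_y^+$. These values at a node are determined by its valuation and the corresponding values at its children. So the relation is a congruence.

By Lemma 2(2), all these $\nabla_s\chi$ with $|s|>f$ are false at $F_x[Z_n]$. Hence the trees $F_x[Z_n]$ meet finitely many classes. By Lemma 2(1) they form a loud sequence, and Lemma 1 applies. ∎

**Corollary 1.** Over all frames:

1. $Cw_x\psi$, for $\psi\in\mathbf{Cw}_x$, is expressible in $\mathbf C$, in the $\mu$-calculus or in MSO iff $\psi$ is trivial.
2. If $|\mathsf G|\ge2$, the languages $\mathbf{Cw}_{31}$, $\mathbf{Cw}_{32}$ and $\mathbf{Cw}_5$ are pairwise incomparable. The properties expressible in two of them are exactly those expressible with Boolean connectives and the $Kw_i$.

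*Proof.* If $\psi$ is nontrivial, then $(Cw_x\psi)^\flat=\bot$, whereas $Cw_x\psi$ is true at $o$. The $\mu$-calculus is contained in MSO, so (1) follows. Also $\mathbf{Cw}_y$ is expressible in $\mathbf O_x$ for $y\ne x$, so $Cw_xp$ is not expressible in $\mathbf{Cw}_y$. For the last assertion, apply Theorem 1 to a language of the pair with $x\ne31$. ∎

## 4 The Finite Tree Property

Cutting off a model does not prove Theorem 2. A cut changes some iterated formulas at the root, and $Cw^L$ constrains infinitely many of them. We first build finite trees with prescribed values on long channels. We then show that the remaining errors can be corrected one at a time.

The proof is by induction on rank. Rank $0$ is ordinary modal logic. Let $\varphi$ have positive rank, and assume the theorem for smaller ranks. After replacing subformulas by $\top$, we may assume that every argument of a $Cw^L$ in $\varphi$ is nontrivial.

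Let $\Phi$ be the set of subformulas of $\varphi$, and let $d$ be their maximal local depth. List all members of $\Phi$ that begin with some $Cw^L$ as
$$Cw^{L_1}\psi_1,\ \dots,\ Cw^{L_m}\psi_m,$$
with inner formulas before outer ones. Channels now refer to these $\psi_j$.

The induction hypothesis applies to all Boolean combinations of channels and of the $\psi_j$. In particular, Proposition 1 supplies $U_j^1$, $U_j^0$ and $Z_n$.

The *class* $[\gamma]$ of a channel is the set of channels equivalent to it. Classes are finite, because $\gamma$ is true at some $Z_n$, where only finitely many channels are true.

### 4.1 Prescribing long channels

**Lemma 3.** There is a number $N$ with the following property. Let $Y$ be a finite union of classes, all of whose members are longer than $N$. Then there is a finite tree $T_Y$ at which all variables are false, all members of $\Phi$ beginning with a local operator are true, and the true channels are exactly those in $Y$.

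*Proof.* Let $\delta(A,B)$ be the set of channels on which $A$ and $B$ disagree. Let $\mathcal D$ consist of the sets $X$ for which there are loud sequences $(A_n),(B_n)$ such that, for all large $n$, the trees $A_n,B_n$ agree on $\Phi$ and $\delta(A_n,B_n)=X$. Members of $\mathcal D$ are finite unions of classes, and $\emptyset\in\mathcal D$. Write $\nabla_tX=\{\nabla_t\gamma:\gamma\in X\}$.

All new roots below have no true variables, and all their $a$-children belong to one fixed agent owned by $a$. Let $[a:T_1,\dots,T_k]_n$ be the root with $a$-children $T_1,\dots,T_k$ and, for each other letter $b\in\Sigma$, the $b$-children $Z_n$ and $o$.

**(D1)** *If $X\in\mathcal D$, $a\in\Sigma$, and $U,U'$ are finite trees, then $\nabla_a(X\setminus\delta(U,U'))\in\mathcal D$.*

Use $[a:A_n,U,U']_n$ and $[a:B_n,U,U']_n$, where $(A_n),(B_n)$ witness $X$. Both sequences are loud, since long channels are false at $U$. They eventually agree on $\Phi$: corresponding children agree on $\Phi$, and all $Cw^{L_j}\psi_j$ are eventually false. They disagree on $\nabla_a\gamma$ exactly when $\gamma\in X$ and $U,U'$ agree on $\gamma$. They agree on all other channels.

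**(D2)** *If $X_a,X_a'\in\mathcal D$ for each $a\in\Sigma$, then $\bigcup_a\nabla_a(X_a\mathbin\triangle X_a')\in\mathcal D$.*

For each $a$, take sequences $(A_n^a),(B_n^a)$ witnessing $X_a$. Take also one fixed pair $A^a,B^a$ that agrees on $\Phi$ and has $\delta(A^a,B^a)=X_a'$. Use the roots with $a$-children $A_n^a,A^a$, respectively $B_n^a,B^a$, for every $a$. Loudness and agreement on $\Phi$ follow as before, and on two children $\nabla_a$ is addition modulo 2.

**(D3)** *Every channel of length $d+1$ belongs to a member of $\mathcal D$.*

Given $\nabla_{a_{d+1}\cdots a_1}\psi_j$, put
$$A_n^1=[a_1:U_j^1,Z_n]_n,\qquad B_n^1=[a_1:U_j^0,Z_n]_n,$$
$$A_n^{l+1}=[a_{l+1}:A_n^l,o]_n,\qquad B_n^{l+1}=[a_{l+1}:B_n^l,o]_n.$$
Let $h$ bound the heights of $U_j^1,U_j^0$. By induction on $l$, these sequences are loud and, for large $n$, the trees $A_n^l,B_n^l$:

- agree on members of $\Phi$ of local depth less than $l$;
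- disagree on $\nabla_{a_l\cdots a_1}\psi_j$;
- agree on all channels longer than $h+l$.

For $l=d+1$, only finitely many difference sets occur for large $n$. Pass to a subsequence on which the difference is constant.

*Isolating one class.* Suppose $\gamma,\gamma'\in X\in\mathcal D$ are inequivalent. Then some finite trees $U,U'$ agree on $\gamma$ and disagree on $\gamma'$. Indeed, if $\gamma'\wedge\neg\gamma$ is satisfiable, take a finite tree satisfying it, together with $o$. Otherwise take finite trees satisfying $\gamma'$ and $\gamma\wedge\neg\gamma'$.

By (D1), for every $a$, some proper subset of $\nabla_aX$ containing $\nabla_a\gamma$ belongs to $\mathcal D$. Also, (D1) with $U=U'$ gives $\nabla_aX\in\mathcal D$ for every $X\in\mathcal D$.

Start from finitely many sets supplied by (D3), and repeat these steps as often as their maximal size. We obtain a number $N_0$ such that $[\beta]\in\mathcal D$ for every channel $\beta$ of length $N_0$. For such $\beta$ and any word $t$, the set $\nabla_t[\beta]$ belongs to $\mathcal D$. It is therefore closed under equivalence and equals $[\nabla_t\beta]$.

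*Adding classes.* Choose $g$ such that there are at most $2^g$ channels of length $N_0$. Consider symmetric differences of sets $\nabla_t[\beta]$, indexed by finite sets of pairs $(t,\beta)$ with $\beta$ of length $N_0$. We call them sums.

First, a sum belongs to $\mathcal D$ if all its words have length $l$ and each word occurs at most $2^l$ times. This follows by induction on $l$: remove the first letter, split the terms for each word into two halves, and apply (D2). In particular, all sums whose words have length exactly $g$ belong to $\mathcal D$.

Second, every sum whose words are longer than $g$ belongs to $\mathcal D$. Use induction on the maximal length. After removing the first letter $a$, put the terms with words of length $g$ into $X_a$ and the longer ones into $X_a'$. Then apply (D2).

Let $N=N_0+g+1$. Any $Y$ as in the statement is a sum whose words have length at least $g+2$. Thus $Y=\bigcup_a\nabla_aX_a$ with $X_a\in\mathcal D$. For each $a$, give the root of $T_Y$ two $a$-children that agree on $\Phi$ and have difference $X_a$. This tree has the required properties. For $Ew_1$, note that this operator occurs only when $\Sigma$ has one letter. ∎

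### 4.2 Schemes

We temporarily allow leaves that behave like $T_Y$ even when $Y$ is infinite.

**Definition 5.** A *label* is a possibly infinite union of classes whose members are all longer than $N$. A *scheme* is a tree of finite height, possibly infinitely branching, with two kinds of nodes. A *port* is a leaf carrying a label. An *inner node* carries a valuation of the variables in $\Phi$ and has at least one child for each agent.

Channels and members of $\Phi$ are evaluated in a scheme as follows.

- At a port, variables are false, formulas beginning with a local operator are true, and a channel is true iff it belongs to the label.
- At an inner node, variables, local operators and channels are evaluated by the usual clauses from the valuation and the children.
- At every node, Boolean connectives are classical, and $Cw^{L_j}\psi_j$ is true iff all $\nabla_s\psi_j$ with $s\in L_j$ are false.

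The *column* of a class $\kappa$ consists of the pairs $(z,\gamma)$ such that $z$ is a port, $\gamma$ is in its label, and $\nabla_t\gamma\in\kappa$, where $t$ is the address of $z$. The columns partition the labelling, and equivalent channels at a port lie in the same column. We may therefore empty a column, or replace it by the corresponding column of another scheme on the same tree, and still have a scheme.

**Lemma 4.** Let $z$ be a node with address $t$ in a scheme of height at most $h$, and let $\gamma$ be a channel of index $j$. On the given tree, the value of $\gamma$ at $z$ is determined by the values of $\psi_j$ and the column of $[\nabla_t\gamma]$. If $\nabla_t\gamma$ is longer than $h$, the column alone determines it. In that case $\gamma$ is false at $z$ if the column has no entry at or below $z$.

*Proof.* Use induction from the ports upwards. Passing to a child moves the first letter of the channel to the end of the address, leaving $\nabla_t\gamma$ unchanged. The process ends either at a port or with values of $\psi_j$. The latter requires the length of $\nabla_t\gamma$ to be at most $h$. ∎

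**Lemma 5.** For every scheme $S$ and every finite set of channels, some finite tree agrees with the root of $S$ on these channels and on $\Phi$. In particular, equivalent channels have the same value at the root of a scheme.

*Proof.* Suppose first that $S$ is finite, of height $h$. Form a set $\Omega$ of classes as follows. Include every class containing a channel of length at most $h$. For each node $z$, with address $t$, and each $Cw^{L_j}\psi_j$ false at $z$, include one class $[\nabla_{ts}\psi_j]$ such that $s\in L_j$ and $\nabla_s\psi_j$ is true at $z$. The size of $\Omega$ is bounded in terms of the size of $S$.

A *twin* of $S$ is a scheme on the same tree with the same values on $\Phi$ at every node. A *mixture* results from $S$ by emptying some columns outside $\Omega$ and replacing some others outside $\Omega$ by the corresponding columns of twins.

Every mixture is a twin. We check this by induction on formulas, and only $Cw^{L_j}\psi_j$ needs comment. Suppose $\psi_j$ keeps its values. By Lemma 4, each channel of index $j$ at each node is either false or has the value it has in $S$ or in a twin. So a true $Cw^{L_j}\psi_j$ stays true. A false one stays false, because its witness has been retained.

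Now empty all columns except those of $\Omega$ and of the prescribed channels. This preserves the required values, and all labels become finite. Replace each port with label $Y$ by $T_Y$. This proves the lemma for finite schemes.

It remains to show that every scheme of height at most $h$ agrees at the root, on $\Phi$ and all channels, with a scheme of height at most $h$ whose size is bounded in terms of $h$. This is clear for $h=0$.

For the induction step, replace the children of the root by schemes of bounded size. For each agent they fall, up to isomorphism of the underlying trees, into boundedly many groups of twins. Fix a group, a member $S$ of it, and the set $\Omega$ for $S$. Retain $S$. For each class in $\Omega$ and each root value that it takes in the group, retain a member with that value.

Add two mixtures $S^0,S^1$ of $S$. For each class $\kappa\notin\Omega$, the mixture $S^v$ takes its column from a member in which $\kappa$ has root value $v$, if there is one, and from $S$ otherwise. Discard the rest of the group.

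By Lemma 4, every channel and every member of $\Phi$ takes the same set of values on the new group as on the old one. Hence the values at the parent are unchanged, and its size is bounded as required. ∎

Let $\Gamma_j$ be the set of channels of index $j$. Let $\Theta_j$ consist of $\Gamma_1\cup\dots\cup\Gamma_j$ and those members of $\Phi$ that contain only the first $j$ of the listed $Cw$-formulas. Thus $\psi_{j+1}\in\Theta_j$ and $\Phi\subseteq\Theta_m$.

Fix $j<m$. Consider the classes that meet $\Gamma_{j+1}$ but contain no channel of index at most $j$. From each, choose one representative in $\Gamma_{j+1}$, and call these representatives the *new* channels. Since classes are finite, there is $N'$ such that the class of any channel longer than $N'$ is a label.

**Lemma 6.** In a scheme of height at most $h$, the root values of the new channels longer than $h+N'$ can be reset arbitrarily. This can be done without changing the height, or the root values of $\Theta_j$ and of the other new channels.

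*Proof.* Duplicate subtrees so that every non-root node has a sibling for the same agent. To make a long new channel $\nabla_s\psi_{j+1}$ false, empty its column.

To make it true, first empty the column. Follow $s$ from the root until a port is reached, say with address $t$, where $s=ts'$. Add $[\nabla_{s'}\psi_{j+1}]$ to the label of this port. The value true propagates to the root, because at each step a sibling has the value false, by Lemma 4.

Do this for all the columns concerned. No entry in these columns involves a channel of index at most $j$, since prefixing preserves the index. Thus $\Theta_j$, and in particular $\psi_{j+1}$, keeps its values everywhere. By Lemma 4, the other new channels are unaffected. ∎

### 4.3 Correcting one channel

Suppose we are given a family of schemes, called *bases*, and an equivalence relation $\sim$ on them. A *$0$-tower* is a base. A *$(k+1)$-tower* is a scheme with an inner root whose children are $k$-towers.

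For $t\in\Sigma^k$ we define an equivalence relation $\sim_t$ on $k$-towers. For the empty word it is $\sim$. We put $S\sim_{at}S'$ if the following conditions hold:

- the roots have the same valuation;
- they have the same $i$-children for each $i$ not owned by $a$;
- for each $i$ owned by $a$, their $i$-children meet the same $\sim_t$-classes.

Thus we may replace any $a$-child by one or more $\sim_t$-equivalent towers.

**Lemma 7.** Let $\Delta$ be a finite set of channels, and let $c\in\Delta$. Suppose every $\sim$-class contains two bases that disagree on $c$ and agree on the rest of $\Delta$. Let $J\subseteq\Delta\setminus\{c\}$ and $|t|\ge2|J|$. Then every $|t|$-tower $S$ has some $S'\sim_tS$ that disagrees with $S$ on $\nabla_tc$ and agrees with $S$ on $\nabla_tb$ for all $b\in J$.

*Proof.* With $t$ understood, call the root value of $\nabla_tb$ the *$b$-value* of a tower. When $t=at'$, children are $a$-children, and their values and equivalence refer to $t'$. We first observe:

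$(*)$ *For every $t$, each $\sim_t$-class contains two towers with different $c$-values and the same values on the rest of $\Delta$.*

For the empty word this is the hypothesis. For the induction step, choose for each child $T$ such a pair $T^0,T^1$ equivalent to it, with $c$-values $0,1$. Replacing each $T$ by $T^0$ gives $c$-value $0$. Replacing each $T$ by both gives $c$-value $1$. The other values are the same in the two results.

Call a tower *stuck* if every equivalent tower with the same $J$-values also has the same $c$-value. We show by induction on $|J|$ that no tower is stuck when $|t|\ge2|J|$. For $J=\emptyset$ this follows from $(*)$. Let $J\ne\emptyset$.

*Claim: if $|t|\ge2|J|-1$, no tower with $c$-value $0$ is stuck.*

Suppose $S$ is stuck with $c$-value $0$. Then every child $T$ is stuck. Otherwise we could add, for the same agent, an equivalent sibling with the same $J$-values and the opposite $c$-value. This would change the $c$-value of $S$ to $1$ while preserving its $J$-values.

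Fix $b\in J$. The induction hypothesis for $J\setminus\{b\}$ applies to the children. So each child $T$ has an equivalent $T^b$ with the opposite $c$-value and the same values on $J\setminus\{b\}$. Since $T$ is stuck, $T^b$ must also have the opposite $b$-value.

Replace *every* child $T$ by $T^b$. This complements $b$ and $c$ at all children, so the values of the root on $J\cup\{c\}$ are unchanged. The resulting tower is again stuck with $c$-value $0$, and hence all the $T^b$ are stuck.

We can repeat this for any sequence of elements of $J$. Consequently the class of a fixed child contains a stuck tower for every possible vector of $J$-values. This contradicts $(*)$ and proves the claim.

Finally, let $|t|\ge2|J|$ and let $S$ have $c$-value $1$. By the claim, each child with $c$-value $0$ can be replaced by an equivalent one with $c$-value $1$ and the same $J$-values. All children then agree on $c$, so the root has $c$-value $0$. Thus $S$ is not stuck either. ∎

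### 4.4 Proof of Theorem 2

A set $\Theta$ of formulas and channels is *representable at height $h$* if every pointed model agrees on $\Theta$ with the root of some scheme of height at most $h$. It is *representable* if this holds for some $h$. By the facts in Section 2, we need only consider serial models.

Let $\Theta$ be $\emptyset$, $\Theta_j$ or $\Theta_j\cup\Gamma_{j+1}$, and suppose it is representable. Unravel a serial model to depth $k$, and replace each world at depth $k$ by a scheme representing it. The result agrees with the model on $\Theta$ at all nodes of depth at most $k$. Indeed, the values on $\Theta$ are computed from the valuation and the children by the same rules in models and in schemes. This has three consequences.

- **(R1)** $\Theta_0$ is representable. Take $\Theta=\emptyset$ and $k=d+1$.
- **(R2)** If $\Theta_j\cup\Gamma_{j+1}$ is representable, so is $\Theta_{j+1}$. Take $k=d+1$.
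- **(R3)** If $\Theta_j$ is representable, so is its union with any finite subset of $\Gamma_{j+1}$. Take $k$ to be at least the lengths of those channels.

**Lemma 8.** If $\Theta_j$ is representable, so is $\Theta_j\cup\Gamma_{j+1}$.

*Proof.* Let $\Theta_j$ be representable at height $h$, and let $\Delta_0$ be the set of new channels of length at most $h+N'$. By (R3), $\Theta_j\cup\Delta_0$ is representable at some height $h'\ge h$. Let $\Delta\supseteq\Delta_0$ be the set of new channels of length at most $h'+N'$.

A *base for* a pointed model $u$ is a scheme of height at most $h'$ that agrees with $u$ on $\Theta_j$ and on all new channels outside $\Delta$. Two bases are $\sim$-equivalent if they agree on these formulas and channels. Lemma 6, applied at heights $h'$ and $h$ respectively, gives:

1. every $u$ has a base that also agrees with $u$ on $\Delta_0$;
2. for each $c\in\Delta\setminus\Delta_0$, every $u$ has two bases that disagree on $c$ and agree on the rest of $\Delta$.

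Let $k=2|\Delta|$. Unravel a serial pointed model $u$ to depth $k$, and insert bases as in (1). By Lemma 5, the resulting tower agrees with $u$ on $\Theta_j\cup\Gamma_{j+1}$, except possibly on channels $\nabla_t\gamma$ with $|t|=k$ and $\gamma$ equivalent to a member of $\Delta\setminus\Delta_0$.

By induction on $t$, the relation $\sim_t$ preserves the values of $\Theta_j$. It also preserves every channel in $\Gamma_{j+1}$ that is not of the form $\nabla_t\gamma$ with $\gamma$ equivalent to a member of $\Delta$.

Whenever some $\nabla_tc$, with $|t|=k$ and $c\in\Delta\setminus\Delta_0$, has the wrong value, correct it by Lemma 7 with $J=\Delta\setminus\{c\}$. That lemma applies by (2). The correction leaves all other $\nabla_{t'}c'$ with $|t'|=k$ and $c'\in\Delta$ unchanged, so finitely many corrections suffice. By Lemma 5, the channels equivalent to these are then correct too. The final scheme has height at most $k+h'$, independently of $u$. ∎

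By (R1), Lemma 8 and (R2), the set $\Theta_m$ is representable. If $\varphi$ is satisfiable, it is therefore true at the root of a scheme. By Lemma 5, it is true at a finite tree. This completes the induction on rank and proves Theorem 2. ∎

## 5 $\mathbf{Cw}_5$ over $\mathcal{KD}45$

We now turn to serial, transitive and Euclidean frames. The reduction uses agent-alternating formulas, a familiar way to relate $\mathcal{KD}45$ to $\mathcal K$ (see [3]).

**Theorem 3.** Over $\mathcal{KD}45$, a $\mathbf{Cw}_5$-formula is equivalent to a $\mathbf C$-formula, or to an MSO formula, iff it is equivalent to a finitary $\mathbf{Cw}_5$-formula. If $|\mathsf G|\ge2$, then $Cw_5p$ has no such equivalent.

*Proof.* In these frames, $v\in R_i(w)$ implies $R_i(v)=R_i(w)$. Hence $\nabla_i\nabla_i\gamma$ is always false. With one agent, $Cw_5$ therefore reduces to $Kw$, and there is nothing to prove. Assume $|\mathsf G|\ge2$.

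A word is *alternating* if no two adjacent letters are equal. Let $L_{ij}$ be the infinite set of alternating words that begin with $i$ and end with $j$. Define two kinds of formulas by simultaneous recursion.

- A *$j$-free formula* is a Boolean combination of variables and $k$-atoms with $k\ne j$.
- An *$i$-atom* is either $Kw_i\beta$ with $\beta$ $i$-free, or $Cw^{L_{ij}}\beta$ with $\beta$ $j$-free.

An *alternating formula* is a Boolean combination of variables and atoms.

Every $\mathbf{Cw}_5$-formula is equivalent over $\mathcal{KD}45$ to an alternating formula. To see this inductively, let $\beta$ be alternating. A $k$-atom has the same value at a world and at all its $k$-successors. By distinguishing cases on the values of the outermost $k$-atoms of $\beta$, we can rewrite $Kw_k\beta$ as a Boolean combination $\beta_k$ of $k$-atoms. Non-alternating words contribute nothing to $Cw_5$, so $Cw_5\beta$ is equivalent to
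$$\bigwedge_k\beta_k\ \wedge\bigwedge_{i,j,k:\ j\ne k}Cw^{L_{ij}}\beta_k .$$

From a finite tree $T$, define a model $T^\circ$ with the same worlds and valuation. If $u$ is an $i$-child, let $R_i^\circ(u)$ be the set of all $i$-children of its parent. Otherwise let $R_i^\circ(u)$ be the set of $i$-children of $u$, or $\{u\}$ if there are none. This is a $\mathcal{KD}45$-model, and its relations are first-order definable in $T$.

If $u$ is not an $i$-child, every $i$-atom has the same value at $u$ in $T$ and in $T^\circ$. We prove this by induction on atoms, with an inner induction on the alternating word $s$ in $\nabla_s\beta$. If $u$ has no $i$-children, a formula beginning with $\nabla_i$ is false at $u$ in both models. Otherwise $u$ has the same $i$-successors in both. None of them is a $k$-child for $k\ne i$, so the induction hypothesis applies to them. It follows that $T$ and $T^\circ$ agree at the root on all alternating formulas.

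Now suppose $\varphi$ is equivalent over $\mathcal{KD}45$ to an MSO formula $\theta$, and let $\alpha$ be an alternating equivalent of $\varphi$. For all finite trees,
$$T\vDash\alpha\iff T^\circ\vDash\alpha\iff T^\circ\vDash\theta .$$
The last condition is an MSO property of $T$. By Theorem 1, $\alpha\leftrightarrow\alpha^\flat$ is valid. Thus $\varphi$ is equivalent over $\mathcal{KD}45$ to the finitary formula $\alpha^\flat$. The converse implications are immediate.

For $\varphi=Cw_5p$ we may take $\beta_k=Kw_kp$, which is nontrivial. Then $\alpha^\flat$ is unsatisfiable, while $\alpha$ is true at $o$. So no such $\theta$ exists. ∎

## 6 'Knowing That' and Binary Trees

Theorem 1 depends on the absence of 'knowing that'. Let $\varepsilon=\bigwedge_iK_i\bot$, which defines the dead ends, and let $\beta=\neg\varepsilon\wedge\bigvee_iK_i\neg\varepsilon$.

**Proposition 2.** For each $x$, the formula $\neg\beta\wedge Cw_x\beta$ is equivalent to $C\neg\beta$. It is not equivalent to any formula of basic modal logic.

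*Proof.* If no $\beta$-world is reachable, every $\nabla_s\beta$ is false. Conversely, suppose $w_0\nvDash\beta$, and let $w_0,\dots,w_n$ be a shortest path to a $\beta$-world. Each $w_l$ with $l<n$ has a dead-end successor for every agent. At a dead end, $\beta$ and all $\nabla_s\beta$ are false. Ascending the path, we find that $\nabla_s\beta$ is true at $w_0$, where $s$ is the word of the path.

For the last assertion, take a path of length $n$ and give each node except the last a dead-end child for every agent. This tree satisfies $C\neg\beta$. Attaching a path of length two to the last node falsifies $C\neg\beta$, but preserves all modal formulas of depth less than $n$. ∎

Theorem 2, in turn, depends on being able to add children. It fails on the binary trees studied in [5]. Write $\oplus$ for exclusive disjunction.

**Proposition 3.** With one agent, $\nabla p\wedge Cw_5(p\oplus\nabla p)$ is satisfiable on the infinite binary tree, but on no finite tree with at most two children per node.

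*Proof.* Make $p$ true exactly on one branch of the infinite binary tree. Then $\nabla p$ is true exactly on that branch, so the formula holds at the root.

On any tree with at most two children per node, $\nabla$ distributes over $\oplus$. The formula therefore implies that $\nabla^np$ and $\nabla^{n+1}p$ agree at the root for all $n\ge1$. All of them are then true, so the height is infinite. ∎

## 7 Conclusion and Future Work

Over arbitrary frames, each of the three iterated languages of commonly knowing whether shares only its finitary fragment with common knowledge and with MSO. With at least two agents, it also shares only that fragment with the combination of all the other definitions. For $Cw_5$, the first conclusion holds over $\mathcal{KD}45$ as well.

We have not treated $Cw_{31}$ and $Cw_{32}$ over $\mathcal{KD}45$, nor the finite tree property for formulas that mix several iterated definitions. A further question concerns separation. If $\varphi,\varphi'\in\mathbf{Cw}_5$ and some $\mathbf C$-formula follows from $\varphi$ and implies $\varphi'$, must some finitary formula do the same? Theorem 1 answers the case $\varphi=\varphi'$.
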